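# Can No-Regret Newsvendors Collude? Sharp Margin Thresholds for Symmetric Duopolies with Unimodal Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether two competing newsvendors can earn more than their Nash profits while both have vanishing external regret. For the symmetric game with independent unimodal demands, perfect substitution and no shortage penalty, we find sharp thresholds in the critical fractile $\kappa$. If $\kappa\ge1/2$, every coarse correlated equilibrium gives each vendor exactly its Nash profit. If demand is also symmetric, or right-skewed in van Zwet's sense, $\kappa\ge3/8$ suffices. Neither constant can be lowered. Below $3/8$, an arbitrarily small perturbation of uniform demand permits collusion, although the game remains strictly monotone. Without unimodality there is no threshold: for every $\kappa$, some demand distribution lets no-regret vendors earn the full cartel profit, while Nash play earns an arbitrarily small share of it. We also exclude collusion under partial substitution, penalties and correlated private costs, provided the equilibrium is interior and lies in the concave tails of the demand distributions.

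## 1. Introduction

Retailers increasingly leave replenishment to learning algorithms. When one store runs out, its customers move to a rival, so these algorithms play a repeated game. Competition for diverted customers pushes inventories above the level that a cartel would choose. Algorithms that jointly stock less would therefore gain at the expense of product availability.

Köck et al. (2026) study learning in the competitive newsvendor game of Parlar (1988). They prove that the game is strictly monotone under uniform demand and perfect substitution, so that variational-inequality methods converge to its equilibrium. They also observe convergence of deep reinforcement learning, and they propose monotonicity as the property that separates this game from pricing games in which learning misses the Nash outcome.

Such guarantees concern particular algorithms, and a firm does not know which algorithm its rival runs. We therefore ask a question about the market itself. *For which demands and margins does vanishing regret alone force newsvendors to earn competitive profits?* The long-run outcomes of no-regret play are coarse correlated equilibria (CCE), so this is a question about the CCE of the game.

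Our starting point is that vendors can take turns holding the larger inventory. This leaves total sales unchanged. However, a vendor who leaves the arrangement and orders a fixed amount now faces a fluctuating rival. Fluctuations help that vendor where the demand density falls and hurt it where the density rises. In the second case, the vendors gain room to cut total inventory without incurring regret. We make three contributions.

First, we find the margins that exclude collusion in the symmetric game with perfect substitution and no penalty. With price $s$, cost $c$ and no salvage value, the condition is $c/s\le1/2$ for all unimodal demands. It is $c/s\le5/8$ for those that are symmetric or right-skewed, including uniform, gamma, lognormal and zero-truncated normal demand. Both constants are optimal for their classes, and no such constant exists without unimodality. Among continuous unimodal densities, exactly the nonincreasing ones exclude collusion at every margin.

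Second, we give a sufficient condition for the general model with asymmetric demands, partial substitution, penalties and correlated private costs. It holds at every interior equilibrium when the demand densities are nonincreasing.

Third, we show that strict monotonicity is neither necessary nor sufficient for excluding collusion. Uniform demand is a boundary case. The closed-form equilibrium of Köck et al. changes regime at $c/s=5/8$, and this is exactly where their game stops having a unique CCE. Beyond that point, arbitrarily small changes in the density produce strictly monotone games in which no-regret vendors can collude.

## 2. Related Literature

### 2.1. Newsvendor Models

Parlar (1988), Lippman & McCardle (1997) and Netessine & Rudi (2003) analyze Nash equilibria of inventory competition with substitution. Concavity of the joint profit from two substitutable products goes back to Parlar & Goyal (1984).

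Existing learning guarantees prescribe the algorithm. Besides Köck et al. (2026), Jordan et al. (2023) treat adaptive gradient descent in a strongly monotone multi-retailer variant. Li & Mehrotra (2025) design a policy that reaches equilibrium under a tâtonnement stability condition when all competitors use it. We know of no earlier analysis of the CCE of Parlar's game.

### 2.2. Equilibrium Learning

Coarse correlation is due to Moulin & Vial (1978). Gérard-Varet & Moulin (1978) showed that lotteries near a duopoly equilibrium can improve on it when reaction curves are steep enough. Our Lemma D.1 is an instance of their idea. Moulin et al. (2014) compute optimal CCE in quadratic games. No-regret collusion in pricing is studied by Nadav & Piliouras (2010), Maiti et al. (2026) and Nisan & Zerah (2026).

On the positive side, Even-Dar et al. (2009) show that no-regret play yields Nash payoffs in *socially concave* games; see also Hart & Mas-Colell (2015). In these games a positively weighted sum of payoffs is concave, and each payoff is convex in the rivals' actions. Our Theorem 5.1 adapts their argument. Ahunbay & Bichler (2025) study uniqueness of Bayesian CCE in auctions.

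Sandomirskiy & Wincelberg (2026) characterize the finite games with a unique pure CCE through the sign of a weighted sum of deviation gains. We use a certificate of that form. Our main work is to establish its sign for whole classes of demand distributions, in games that are generally neither socially concave nor monotone.

## 3. The Competitive Newsvendor Model

### 3.1. Setup and Market Structure

Vendors $i\in\{1,2\}$ choose inventories $y_i\in[0,K]$, and $j$ denotes the rival of $i$. Demands $x_i\ge0$ are independent, with densities $f_i$, distribution functions $F_i$ and finite means. Vendor $i$ also receives the spillover $d_i=a(x_j-y_j)^+$, where $a\in(0,1]$.

### 3.2. Profit Structure and Economic Assumptions

With price $s$, cost $c_i$, salvage value $q$ and penalty $p\ge0$, where $s>c_i>q$, realized profit is
$$-c_iy_i+s\min(y_i,x_i+d_i)-p(x_i-y_i)^++q(y_i-x_i-d_i)^+ .$$
Taking expectations and dividing by $s-q$ gives
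$$J_i(y,c_i)=\kappa_iy_i-L_i(y)-\frac{p}{s-q}\,\mathbb E(x_i-y_i)^+,\qquad \kappa_i=\frac{s-c_i}{s-q},$$
where $L_i$ is expected leftover stock. Since $(y_i-x_i-d_i)^+=\int_0^\infty\mathbf 1\{d_i\le t\le y_i-x_i\}\,dt$, we have
$$L_i(y)=\int_0^\infty F_i(y_i-t)\,F_j(y_j+t/a)\,dt, \tag{1}$$
$$\Phi_i(y):=\partial_iL_i(y)=\Pr(x_i+d_i\le y_i)=\int_0^\infty f_i(y_i-t)\,F_j(y_j+t/a)\,dt. \tag{2}$$
Each $J_i$ is continuously differentiable and concave in $y_i$. We list a vendor's own action first.

#### 3.2.1. Bayesian Extension

Costs are privately known. They are drawn from finite sets under an arbitrary joint prior, independently of demand, and each type has positive probability. A strategy maps a vendor's cost to an inventory. Complete information is the case of one type per vendor.

We consider pure equilibria $y^*$ that are interior, meaning $0<y_i^*(c_i)<K$ for all types. The first-order condition and $\Phi_i\le F_i$ imply
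$$F_i(y_i^*(c_i))\ge\frac{s+p-c_i}{s+p-q}>0. \tag{3}$$

### 3.3. Coarse Correlation and Collusion

**Definition 3.1.** A CCE is a lottery over strategy pairs $y$, drawn independently of costs and demands, such that
$$\mathbb E\,J_i(y_i,y_j,c_i)\ge\mathbb E\,J_i(z_i,y_j,c_i)$$
for each vendor $i$ and every fixed strategy $z_i$. A CCE is *collusive* if both vendors earn strictly more than at $y^*$. The game is *collusion-proof* if every CCE gives each vendor exactly its expected profit at $y^*$.

Write $\Delta_i=y_i-y_i^*$, and let
$$\Gamma(y)=\sum_{i=1}^2\big[J_i(y_i^*,y_j,c_i)-J_i(y_i,y_j,c_i)\big] \tag{4}$$
be the total gain from unilateral returns to equilibrium. Every CCE satisfies $\mathbb E\,\Gamma\le0$.

## 4. Complete-Information Coarse Correlated Equilibria

Let $\mathcal G(f,\kappa)$ be the symmetric game with $a=1$, $p=0$, a common critical fractile $\kappa\in(0,1)$, and a common density $f$ whose support is an interval with left endpoint $x_0$. For $q=0$ we have $\kappa=1-c/s$. Let $H$ be the distribution function of $x_1+x_2$. Define $y^*$ by
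$$\Phi(y^*,y^*)=\tfrac12\big(F(y^*)^2+H(2y^*)\big)=\kappa, \tag{5}$$
and let the capacity be any $K>y^*$. Then $(y^*,y^*)$ is the unique pure Nash equilibrium (Lemma A.1). Total profit depends only on $S=y_1+y_2$ and equals
$$\Pi(S)=\kappa S-\int_0^SH(t)\,dt. \tag{6}$$

**Definition 4.1.** A density is *unimodal* if it is nondecreasing up to some mode and nonincreasing afterwards. It is *right-leaning* if, in addition, some mode is at most the median $x_{1/2}$ and
$$F(x_{1/2}-t)+F(x_{1/2}+t)\le1\qquad\text{for all }t\ge0.$$

The inequality is the skewness condition of van Zwet (1979). It holds whenever $f(x_{1/2}+t)-f(x_{1/2}-t)$ is first nonpositive and then nonnegative. This covers symmetric unimodal, gamma and zero-truncated normal densities. For lognormal demand it follows from $(x_{1/2}-t)(x_{1/2}+t)\le x_{1/2}^2$.

**Theorem 4.2 (Margin thresholds).** *Suppose that either*

*(a) $f$ is unimodal and $\kappa\ge1/2$, or*

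*(b) $f$ is right-leaning and $\kappa\ge3/8$.*

*Then $\mathcal G(f,\kappa)$ is collusion-proof, and every CCE satisfies $y_1+y_2=2y^*$ almost surely. The Nash equilibrium is the only CCE, except possibly when $f$ is a positive constant on $(y^*,\,2y^*-x_0+\varepsilon)$ for some $\varepsilon>0$.*

The proof, in Appendix B, shows that $\Gamma\ge0$ everywhere. A second-order test at $y^*$ would not suffice, because a lottery may send one vendor far into the region where the density rises. The next result shows that the hypotheses are tight.

**Theorem 4.3 (Sharpness).**

*(a) For every $\kappa<1/2$, some unimodal density admits a collusive CCE.*

*(b) For every $\kappa<3/8$, some symmetric unimodal density admits a collusive CCE.*

*(c) For every $\kappa\in(0,1)$ and $\varepsilon>0$, there is a density with support $[0,2]$ that has the following property for $K=2$. If $S^m$ maximizes $\Pi$, the fair lottery between $(S^m,0)$ and $(0,S^m)$ is a CCE, and $\Pi(2y^*)\le\varepsilon\,\Pi(S^m)$.*

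In part (c), the vendors take turns as a monopolist. We next identify the unimodal densities for which the margin is irrelevant.

**Theorem 4.4 (All margins).** *Let $f$ be unimodal and continuous on $[0,\bar x]$, where $\bar x\le\infty$ is the right endpoint of its support. If $f$ is nonincreasing on $[0,\bar x]$, then $\mathcal G(f,\kappa)$ is collusion-proof for every $\kappa$. Otherwise it has a collusive CCE for all $\kappa$ in some nonempty open interval.*

For example, lognormal demand permits collusion at some margins, but never when $\kappa\ge3/8$.

**Corollary 4.5 (Uniform demand).** *With demand uniform on $[0,1]$, the game $\mathcal G(f,\kappa)$ is collusion-proof for every $\kappa$. Its CCE is unique if and only if $\kappa\ge3/8$, which for $q=0$ means $c/s\le5/8$.*

These three results are proved in Appendix D.

## 5. Bayesian Coarse Correlated Equilibria

We return to the general model of Section 3. Let $\hat F_i$ be the least concave majorant of $F_i$ on $[0,\infty)$. The *concave tail* of $F_i$ starts at
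$$\tau_i=\inf\{\tau\ge0:\ F_i=\hat F_i\text{ on }[\tau,\infty)\}.$$

**Theorem 5.1.** *Let $y^*$ be an interior Bayes–Nash equilibrium with $y_i^*(c_i)\ge\tau_i$ for both vendors and all types. Then the game is collusion-proof. If, in addition, no $F_i$ is affine on an interval $[y_i^*(c_i),\,y_i^*(c_i)+\varepsilon]$ with $\varepsilon>0$, then $y^*$ is the only CCE.*

The proof is in Appendix C. By (3), the tail condition holds whenever every type satisfies $(s+p-c_i)/(s+p-q)>F_i(\tau_i)$. This can be checked without computing the equilibrium.

For nonincreasing densities we have $\tau_i=0$, so the tail condition always holds. In that case the proof shows that the game is socially concave. This covers the uniform-demand Bayesian model of Köck et al. (2026) whenever capacity does not bind.

## 6. Strict Monotonicity

The game $\mathcal G(f,\kappa)$ is strictly monotone if $\sum_i(\Phi_i(y)-\Phi_i(y'))(y_i-y_i')>0$ for all $y\ne y'$.

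**Theorem 6.1.** *Let $K=1$.*

*(a) For every $\kappa<3/8$ and $\varepsilon>0$, there is a continuous, symmetric, unimodal density on $[0,1]$ with $|f-1|\le\varepsilon$ such that $\mathcal G(f,\kappa)$ is strictly monotone and has a collusive CCE.*

*(b) For the symmetric triangular density on $[0,1]$ and $\kappa\ge3/8$, the game is not monotone, but its CCE is unique.*

The proof is in Appendix D. In part (a), the variational-inequality methods discussed by Köck et al. still converge to the Nash equilibrium. In the same market, other no-regret learners can both earn more.

## 7. Learning Dynamics

Let the game be repeated, with costs and demands redrawn each period. A vendor has *no regret* if its cumulative expected profit over $T$ periods falls short of that of the best fixed strategy by at most $o(T)$. Expectations here are over costs and demands.

**Corollary 7.1.** *Under the hypotheses of Theorem 4.2 or 5.1, the average expected profits of any two no-regret vendors converge to their equilibrium profits. If the CCE is unique, the fraction of periods spent outside any neighborhood of the equilibrium tends to zero. Conversely, each collusive CCE constructed in this paper is the limiting empirical play of two no-regret algorithms that observe each other's inventories.*

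*Proof.* By compactness and continuity, the empirical distributions of play have limit points, and each limit point is a CCE. This gives the first two claims.

For the converse we use a standard construction. Each of our collusive CCE is a fair lottery between two profiles. A vendor alternates between them as long as its rival does. After a deviation it switches to online gradient ascent, which has no regret for concave Lipschitz payoffs (Zinkevich, 2003). During alternation, regret is nonpositive after every even number of periods. The algorithm therefore has no regret against any rival. ∎

The converse shows what a regret guarantee fails to exclude. It does not assert that standard learners such as PPO discover the alternation.

## 8. Conclusion

In the symmetric newsvendor duopoly with perfect substitution, no penalty and unimodal demand, no-regret collusion requires a critical fractile below $1/2$. For right-leaning demand it requires one below $3/8$. Both bounds are sharp over their classes. Uniform demand has the same threshold $3/8$ for uniqueness of the CCE, and below it lies arbitrarily close to collusive markets.

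For asymmetric vendors and private costs we have given only a sufficient condition. Sharp thresholds in those settings, and for more than two vendors, remain open.

## Impact Statement

This work is theoretical. It may help identify inventory markets in which a regret guarantee is enough to certify competitive profits.

## A. Preliminary Lemmas

**Lemma A.1.** *Equation (5) has a unique solution $y^*$, which is interior to the support of $f$. The profile $(y^*,y^*)$ is the only pure Nash equilibrium of $\mathcal G(f,\kappa)$.*

*Proof.* Here $\Phi(y_1,y_2)=\Pr(x_1\le y_1,\ x_1+x_2\le y_1+y_2)$. The two events $\{x_i\le y,\ x_1+x_2\le2y\}$ have a union of probability $H(2y)$ and an intersection of probability $F(y)^2$. This gives the identity in (5). Hence $\Phi(y,y)$ increases continuously and strictly from $0$ to $1$ on the support, which settles the symmetric equilibria.

An equilibrium with $y_1>y_2$ would satisfy $\Phi(y_1,y_2)\le\kappa\le\Phi(y_2,y_1)\le F(y_2)$. However,
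$$\Phi(y_1,y_2)-\Phi(y_2,y_1)\ge(F(y_1)-F(y_2))F(y_2).$$
Thus $F(y_1)=F(y_2)>0$. Since the support is an interval, both values equal $1$. Then $\Phi(y_1,y_2)=1>\kappa$, a contradiction. ∎

**Lemma A.2.** *Let $y^*$ be an interior equilibrium of the general model, and consider a CCE with $\mathbb E\,\Gamma=0$. Suppose there are numbers $h_j=h_j(c_j)$ such that, almost surely and for $j=1,2$,*
$$F_j(y_j+t/a)=F_j(y_j^*+t/a)+h_j\Delta_j\quad\text{whenever }t\ge0\text{ and }F_i(y_i^*-t)>0. \tag{7}$$
*Then each vendor earns its equilibrium profit.*

*Proof.* Both summands in (4) have nonpositive mean, so both have mean zero. Thus the fixed strategy $y_i^*$ earns the CCE profit and is an optimal deviation.

Subtract the equilibrium first-order condition from the first-order condition of this deviation. By (2) and (7),
$$0=\mathbb E\big[\Phi_i(y_i^*,y_j)-\Phi_i(y^*)\mid c_i\big]=F_i(y_i^*)\,\mathbb E[h_j\Delta_j\mid c_i].$$
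By (3), $\mathbb E[h_j\Delta_j\mid c_i]=0$. By (1) and (7),
$$L_i(y_i^*,y_j)-L_i(y^*)=h_j\Delta_j\int_0^{y_i^*}F_i,$$
which therefore has mean zero. So the deviation, and hence the CCE, earns the equilibrium profit. ∎

## B. Margin Thresholds

We use two classical inequalities.

- *Hardy's lemma.* If $\int_0^tg\ge0$ for all $t\le T$, and $\psi\ge0$ is nonincreasing, then $\int_0^Tg\psi\ge0$.
- *Chebyshev's inequality.* If $g$ and $\psi$ are nonincreasing, then $T\int_0^Tg\psi\ge\int_0^Tg\int_0^T\psi$.

Integrals without limits are over $(0,\infty)$.

### B.1. Centering at the Equilibrium

Let $\theta=F(y^*)$ and $\omega=y^*-x_0>0$. For $t\ge0$ define
$$\mu(t)=\frac{f(y^*-t)}{\theta},\qquad \nu(t)=\frac{f(y^*+t)}{\theta},\qquad m(t)=\int_0^t\mu,\qquad n(t)=\int_0^t\nu,$$
$$G(t)=1-m(t),\qquad W(t)=\int_0^tG.$$
Set $G=W=0$ for negative arguments. Then $\mu$ is a probability density, and $G>0$ exactly on $[0,\omega)$. Splitting according to which demands exceed $y^*$ gives
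$$\frac{\kappa}{\theta^2}=1+\int\nu G,\qquad \frac{H(2y^*)}{\theta^2}=1+2\int\nu G, \tag{8}$$
$$\frac{H(2y^*-t)}{\theta^2}<1+2\int\nu(z)G(z+t)\,dz\qquad(t>0). \tag{9}$$
Inequality (9) is strict because both demands lie in $(y^*-t/2,\,y^*)$ with positive probability.

**Lemma B.1.** *Under hypothesis (a) of Theorem 4.2,*
$$\int\nu\,(1+m)\le1. \tag{10}$$
*Under hypothesis (b), $\nu$ is nonincreasing and $n\le m$.*

*Proof.* (a) Since $\int\nu=(1-\theta)/\theta$, equation (8) gives $\kappa=\theta-\theta^2\int\nu m$. Hence $\theta\ge1/2$ and
$$\int\nu m\le\frac{2\theta-1}{2\theta^2}\le\frac{2\theta-1}{\theta}=1-\int\nu.$$

(b) First center the same construction at the median. There $\theta=1/2$ and $n\le m$, so $\int\nu G=\int\mu n\le\int\mu m=1/2$. Thus $\Phi(x_{1/2},x_{1/2})\le3/8$, and $e:=y^*-x_{1/2}\ge0$.

Now center at $y^*$ again. Since $F$ is concave on $[x_{1/2},\infty)$, the function $\nu$ is nonincreasing. The claim $n\le m$ says that $F(y^*+t)+F(y^*-t)\le2F(y^*)$. For $t\le e$, this follows from concavity. For $t=e+r$ with $r>0$, skewness and concavity bound the left side by
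$$1+F(x_{1/2}+r+2e)-F(x_{1/2}+r)\le F(x_{1/2})+F(x_{1/2}+2e)\le2F(y^*).\qquad∎$$

### B.2. The Main Inequality

Fix $0<\alpha\le\beta$, and put $w=\beta-\alpha$ and $\rho=m(\beta)/\beta>0$. Define
$$\varphi(z)=W(z)-W(z-\alpha)+W(z+w)-W(z+\beta)=\int_0^\alpha\big[G(z-r)-G(z+\beta-r)\big]\,dr,$$
$$R=\int\mu(t)W(\beta-t)\,dt=\int_0^\beta m(t)G(\beta-t)\,dt.$$
Section B.3 reduces the theorem to the inequality $\int\nu\varphi\le R$. We will use the condition
$$m(t)\ge\rho t\ \text{ for }t\le\beta,\qquad m(t)\le\rho t\ \text{ for }t\ge\beta. \tag{11}$$
It holds whenever $\mu$ is nonincreasing, and it implies $R\ge\rho\int_0^\beta W$.

**Lemma B.2.** *Keep $\mu$ fixed, and let $\nu\ge0$ be any nonzero integrable function, with primitive $n$. Then $\int\nu\varphi\le R$ in each of the following cases.*

1. *$\nu$ is nonincreasing and $n\le m$ on $[0,\beta]$.*
2. *$\nu$ is nonincreasing, and (10) and (11) hold.*
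3. *$\mu$ is nonincreasing, (10) holds, and $n\ge m$ on $[0,\alpha]$.*

*The inequality is strict in Cases 2 and 3. In Case 1 with $\alpha=\beta$, equality implies that*
$$\nu\text{ is constant on }(0,\beta+\omega),\quad\text{and}\quad m(\beta-t)=n(\beta-t)\text{ for }0\le t<\min(\beta,\omega). \tag{12}$$

*Proof.* A nonincreasing $\nu$ is, almost everywhere, a mixture $\int\mathbf 1_{[0,M]}\,\lambda(dM)$ for a nonzero positive measure $\lambda$. In Cases 1 and 2 it therefore suffices to bound
$$A(M):=\int_0^M\varphi=\int_0^\alpha\big[W(M-r)+W(\beta-r)-W(M+\beta-r)\big]\,dr.$$
Let $u=\min(M,\beta)$ and $v=\max(M,\beta)$. For $r\ge u$, the integrand is nonpositive. For $r<u$, replacing $W(v-r)$ by $W(v)$ bounds it by $\int_0^{u-r}[G(t)-G(v+t)]\,dt$, which is nonnegative. Integrating this bound over $0\le r\le u$ yields
$$A(M)\le\int_0^uW-\int_0^u(u-t)\,G(v+t)\,dt. \tag{13}$$

**Case 1.** By (13), $A(M)\le\int_0^uW\le\int_0^MW(\beta-z)\,dz$. Hence
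$$\int\nu\varphi\le\int\nu(z)W(\beta-z)\,dz=\int_0^\beta n(t)G(\beta-t)\,dt\le R.$$
Suppose that $\alpha=\beta$ and equality holds throughout. The last step gives the second part of (12). For $\lambda$-almost every $M$, the equality $\int_0^uW=\int_0^MW(\beta-z)\,dz$ forces $M\ge\beta$. Then $A(M)=\int_0^\beta W$ forces $W(M+\beta-r)=W(M-r)$ for all $r\in[0,\beta]$. Taking $r=\beta$ gives $M-\beta\ge\omega$. This proves the first part of (12).

**Case 2.** Put $b=\rho u\in(0,1]$ and $\gamma=\rho v(1+b/2)$. We claim that
$$A(M)<\gamma\int_0^uW. \tag{14}$$
For $\gamma>1$, this follows from (13). If $\gamma\le1$, then $b<1$, and (11) gives
$$\int_0^uW\le\frac{u^2}{2}\Big(1-\frac b3\Big),\qquad \int_0^u(u-t)G(v+t)\,dt\ge\frac{u^2}{2}\Big(1-\rho v-\frac b3\Big).$$
Since $(1+b/2)(1-b/3)>1$, we have $1-\rho v-b/3>(1-\gamma)(1-b/3)$. The last integral in (13) thus exceeds $(1-\gamma)\int_0^uW$, which proves (14).

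Because $W$ and $m$ are nondecreasing,
$$v\int_0^uW\le M\int_0^\beta W,\qquad \frac1M\int_0^Mm\ge\frac1u\int_0^um\ge\frac b2.$$
Therefore $A(M)<\rho\int_0^\beta W\cdot\int_0^M(1+m)$. Integrating against $\lambda$ and using (10) gives $\int\nu\varphi<\rho\int_0^\beta W\le R$.

**Case 3.** Let $N(r)=\int_r^\infty\nu$, and fix $r\le\alpha$. For $z\ge r$, concavity of $m$ gives $G(z-r)-G(z+\beta-r)\le m(\beta)=\rho\beta$. On $[0,r]$ we have $n(z)\ge m(z)\ge\rho z$, so Hardy's lemma gives
$$\int_0^r\nu(z)G(z+\beta-r)\,dz\ge\rho\,[W(\beta)-W(\beta-r)].$$
Integrating over $r$, we obtain
$$\int\nu\varphi\le\rho\Big[\beta\int_0^\alpha N-\alpha W(\beta)+\int_w^\beta W\Big].$$
Since $R\ge\rho\int_0^\beta W$, it remains to show that
$$\beta\int_0^\alpha N<\alpha W(\beta)+\int_0^wW. \tag{15}$$

Put $b=m(\alpha)$. By (10), $0<b\le n(\alpha)<1$. Fubini's theorem and Chebyshev's inequality give $\int\nu m=\int\mu N\ge(b/\alpha)\int_0^\alpha N$. By (10) and $n\ge m$, we also have $N\le G-\int\nu m$ on $[0,\alpha]$. Integrating this inequality yields
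$$\int_0^\alpha N\le\frac{W(\alpha)}{1+b}. \tag{16}$$

The right side of (15) equals
$$\alpha W(\alpha)+\int_0^w\big[W(t)+\alpha G(\alpha+t)\big]\,dt.$$
For $t\ge\alpha$, the integrand is at least $W(\alpha)$. For $t<\alpha$, concavity of $W$ and $m$ gives $W(t)\ge(t/\alpha)W(\alpha)$ and $G(\alpha+t)\ge1-b-bt/\alpha$. Since also $\alpha G(\alpha+t)\ge W(\alpha)G(\alpha+t)$, the integrand is then at least $(1-b)W(\alpha)$. Hence the right side of (15) is at least
$$W(\alpha)\big(\beta-b\min(w,\alpha)\big)\ge\beta W(\alpha)\Big(1-\frac b2\Big)>\frac{\beta W(\alpha)}{1+b}.$$
Together with (16), this proves (15). ∎

**Lemma B.3.** *Under either hypothesis of Theorem 4.2, $\int\nu\varphi\le R$. If $\alpha=\beta$ and equality holds, then (12) holds.*

*Proof.* Under (b), Case 1 applies by Lemma B.1. Assume (a), so that (10) holds, and let $\hat x$ be a mode.

**The mode satisfies $\hat x\le y^*$.** Then $\nu$ is nonincreasing. If $\hat x=y^*$, so is $\mu$, and Case 2 applies. If $n\le m$ on $[0,\beta]$, Case 1 applies.

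Otherwise, $\hat x<y^*$ and $m(t_1)<n(t_1)\le\mu(0+)\,t_1$ for some $t_1\le\beta$. The function $m$ is first convex and then concave. So $m(t)/t$ starts at $\mu(0+)$, is first nondecreasing, and is then nonincreasing. Both $t_1$ and $\beta$ must lie on the nonincreasing branch, and $\rho<\mu(0+)$. This gives (11), and Case 2 applies.

**The mode satisfies $\hat x>y^*$.** Then $\mu$ is nonincreasing. Put $h=\mu(0+)\in(0,\infty)$. There is a $z_1>0$ such that $\nu\ge h$ on $(0,z_1)$, while $\nu$ is nonincreasing and at most $h$ beyond $z_1$. The function
$$Q(z)=\int_0^z(\nu-h)(1+m)$$
is nondecreasing up to $z_1$ and then decreases to $-\infty$. Let $z_2\ge z_1$ be its last zero, so that $Q\ge0$ on $[0,z_2]$.

If $z_2\ge\alpha$, Hardy's lemma with weight $1/(1+m)$ gives $n(z)\ge hz\ge m(z)$ on $[0,\alpha]$. Case 3 applies.

If $z_2<\alpha$, let $\tilde\nu$ equal $h$ on $(0,z_2]$ and $\nu$ afterwards. It is nonincreasing, and it satisfies (10) because $Q(z_2)=0$. Case 2 gives $\int\tilde\nu\varphi<R$. It remains to show that $\int\nu\varphi\le\int\tilde\nu\varphi$.

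For $0<z<z_2$ we have
$$m(z)+\tfrac12m(z)^2=\int_0^z\mu(1+m)\le\int\tilde\nu(1+m)\le1.$$
On this interval, $\varphi'(z)=G(z)+G(z+w)-G(z+\beta)\ge G(z)$ and $\varphi\le W$. Since $\mu$ is nonincreasing, $W(z)\mu(z)\le\int_0^zG\mu=m(z)-m(z)^2/2$. Therefore
$$\varphi'(1+m)-\varphi\mu\ge1-m-\tfrac12m^2\ge0.$$
So $\varphi/(1+m)$ is nondecreasing on $[0,z_2]$. Integration by parts gives
$$\int(\nu-\tilde\nu)\varphi=-\int_0^{z_2}Q\,\Big(\frac{\varphi}{1+m}\Big)'\le0.\qquad∎$$

### B.3. Proof of Theorem 4.2

Let $\ell(r)=L(y^*,y^*+r)/\theta^2$. From (1),
$$\ell(r)-\ell(0)=\frac1\theta\int_{\mathbb R}f(y^*+\xi)\,[W(\xi)-W(\xi-r)]\,d\xi. \tag{17}$$
From (4) and (6),
$$\Gamma(y)=\int_{2y^*}^{y_1+y_2}(H(t)-\kappa)\,dt-\theta^2\sum_{i=1}^2[\ell(\Delta_i)-\ell(0)]. \tag{18}$$
We show that $\Gamma\ge0$. Up to exchanging the vendors, there are three regions.

**Region 1: $\Delta_1\Delta_2\ge0$.** The $i$th summand of (4) is $\int_{y^*}^{y_i}[\Phi(t,y_j)-\kappa]\,dt$. The function $\Phi$ is nondecreasing in both arguments, and $\Phi(\cdot,y^*)$ is strictly increasing near $y^*$. So the summand is nonnegative, and it is positive if $\Delta_i\ne0$.

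**Region 2: $\Delta=(\alpha,-\beta)$ with $0<\alpha\le\beta$.** By (8) and (9), for $t>0$,
$$\frac{\kappa-H(2y^*-t)}{\theta^2}>\int\nu(z)[G(z)-2G(z+t)]\,dz\ge-\int\nu(z)G(z+t)\,dz.$$
By (17),
$$\ell(\alpha)-\ell(0)=\int\nu(z)[W(z)-W(z-\alpha)]\,dz,$$
$$\ell(0)-\ell(-\beta)=R+\int\nu(z)[W(z+\beta)-W(z)]\,dz.$$
Substituting into (18) gives $\Gamma/\theta^2\ge R-\int\nu\varphi$, with strict inequality if $w>0$. By Lemma B.3, $\Gamma\ge0$, and equality requires $\alpha=\beta$ and (12).

**Region 3: $\Delta=(\alpha,-\beta)$ with $\alpha>\beta>0$.** For $r\ge0$ we have $\ell'(r)=\int\mu(t)[n(r+t)-n(r)]\,dt$. This function is absolutely continuous, with derivative
$$\ell''(r)=\int\mu(t)\nu(r+t)\,dt-\nu(r)\quad\text{almost everywhere.}$$
If $y^*+r$ lies beyond the mode, this is nonpositive. If it lies before the mode, we are under hypothesis (a) and $\mu\le\nu(r)$ everywhere. Then $\ell''(r)\le\nu(r)(\int\nu-1)\le0$ by (10).

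Thus $\theta^2\ell'(r)\le\theta^2\ell'(0)=H(2y^*)-\kappa$, by (8). Consequently
$$\Gamma(y)-\Gamma(y^*+\beta,\,y^*-\beta)=\int_0^{\alpha-\beta}\big[H(2y^*+t)-\kappa-\theta^2\ell'(\beta+t)\big]\,dt>0,$$
and Region 2 gives $\Gamma(y)>0$.

**Conclusion.** Every CCE has $\mathbb E\,\Gamma\le0$, so it is concentrated on $\{\Gamma=0\}$. On this set, either $\Delta=0$, or $\Delta=\pm(\beta,-\beta)$ and (12) holds. In particular $y_1+y_2=2y^*$. The second alternative requires $f$ to equal a constant $h>0$ on $(y^*,\,2y^*-x_0+\beta)$. If there is no such interval, the CCE is the Nash equilibrium.

Otherwise we check (7) with $h_1=h_2=h$. Let $0\le t<\omega$. If $\Delta_j+t\ge0$, both arguments in (7) lie in the closed interval on which $F$ has slope $h$. If $\Delta_j=-\beta$ and $t<\beta$, then (12) gives
$$F(y^*-\beta+t)=\theta-\theta\,n(\beta-t)=\theta-h(\beta-t)=F(y^*+t)-h\beta.$$
Lemma A.2 completes the proof. ∎

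## C. Concave Tails

*Proof of Theorem 5.1.* Fix the cost types, and put $e_i=y_i-x_i$. Checking the four sign patterns of $(e_1,e_2)$ shows that total leftover stock equals
$$\max\{0,\ e_1+e_2,\ e_1+ae_2,\ ae_1+e_2\}.$$
This is convex in $y$, as are the penalty terms. So $J_1+J_2$ is concave, and
$$\sum_iJ_i(y)\le\sum_i\big[J_i(y^*)+\partial_iJ_i(y^*)\Delta_i+\partial_jJ_i(y^*)\Delta_j\big]. \tag{19}$$

Define $\hat L_i(z)=\int_0^\infty F_i(y_i^*-t)\hat F_j(z+t/a)\,dt$ for $z\ge0$. This function is concave. It dominates $L_i(y_i^*,z)$, with equality for $z\ge y_j^*$. Its right derivative at $y_j^*$ is therefore $\partial_jL_i(y^*)$, and
$$L_i(y_i^*,y_j)\le\hat L_i(y_j)\le L_i(y^*)+\partial_jL_i(y^*)\Delta_j. \tag{20}$$
Combining (19) and (20) gives
$$\Gamma\ge-\sum_i\partial_iJ_i(y^*)\Delta_i.$$
For a fixed strategy pair, $\Delta_i$ depends only on $c_i$. The right side thus has mean zero by the equilibrium first-order conditions. Hence every CCE has $\mathbb E\,\Gamma=0$, and both inequalities in (20) are equalities almost surely.

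Consider such an outcome with $\Delta_j\ne0$, and let $\omega=\sup\{t:F_i(y_i^*-t)>0\}$, which is positive by (3). The first equality in (20) gives $F_j=\hat F_j$ on $[y_j,\,y_j+\omega/a]$. The second says that $\hat L_i$ is affine between $y_j^*$ and $y_j$.

A positive mixture of concave functions is affine only if almost all of them are. By continuity, $\hat F_j$ is then affine between $y_j^*+t/a$ and $y_j+t/a$ for every $t\in[0,\omega]$. These intervals overlap, so $\hat F_j$ is affine on their union, which contains $[y_j^*,\,y_j^*+\omega/a]$.

Under the additional hypothesis of the theorem this is impossible, so $\Delta=0$ almost surely. In general, it gives (7), with $h_j$ the right derivative of $\hat F_j$ at $y_j^*(c_j)$. Lemma A.2 applies. ∎

If both densities are nonincreasing, (1) shows that $J_i$ is convex in $y_j$, so the game is socially concave. Conversely, suppose that $\mathcal G(f,\kappa)$ is socially concave. As $y_1\downarrow x_0$, the concave functions $L(y_1,\cdot)/\int_0^{y_1}F$ converge to $F$, so $F$ is concave on $[0,K]$. Theorem 4.2 therefore goes beyond social concavity.

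## D. Collusive Equilibria

**Lemma D.1.** *In $\mathcal G(f,\kappa)$, suppose that $f$ is bounded, is continuous at $y^*$, and satisfies*
$$\int_0^{y^*}f(x)\,[f(2y^*-x)-f(y^*)]\,dx>0. \tag{21}$$
*Then some fair lottery between two mirror-image profiles is a collusive CCE.*

*Proof.* Put $u=\int_0^{y^*}f(x)f(2y^*-x)\,dx$ and $v=f(y^*)F(y^*)$, so that $u>v\ge0$. We have
$$\Phi(y_1,y_2)=\int_0^{y_1}f(x)F(y_1+y_2-x)\,dx,$$
$$\partial_2L(y^*,z)=\int_0^{y^*}f(x)[F(y^*+z-x)-F(z)]\,dx.$$
Since $F$ is Lipschitz, dominated convergence shows that $\Phi$ is differentiable at $(y^*,y^*)$ with gradient $(u+v,\,u)$. Likewise, $\partial_2^2L(y^*,y^*)=u-v$.

Let $J^*$ be the Nash profit. By (6), the fair lottery between $(y^*+\delta,\,y^*-\delta)$ and its mirror image pays each vendor $J^*$. A fixed order $z$ earns
$$V(z)=\tfrac12\big[J(z,y^*+\delta)+J(z,y^*-\delta)\big].$$
As $\delta\downarrow0$, uniformly for $|\zeta|\le\delta$,
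$$V(y^*)=J^*-\tfrac12(u-v)\delta^2+o(\delta^2),\qquad V'(y^*+\zeta)=-(u+v)\zeta+o(\delta).$$
The concave function $V$ is thus maximized within distance $\delta$ of $y^*$. For small $\delta$,
$$\max V\le V(y^*)+\delta\,|V'(y^*)|<J^*.$$

This strict inequality persists if all inventories in the lottery are lowered by a small common amount. Doing so raises both profits, because $\Pi'(2y^*)=\kappa-H(2y^*)<0$ by (8). ∎

*Proof of Theorem 6.1.* Let $f$ be continuous on $[0,1]$ and zero elsewhere. On $[0,1]^2$, the map $(\Phi_1,\Phi_2)$ has the continuous Jacobian
$$\begin{pmatrix}u_1+v_1&u_1\\u_2&u_2+v_2\end{pmatrix},\qquad u_i=\int_0^{y_i}f(x)f(y_1+y_2-x)\,dx,\quad v_i=f(y_i)F(y_j).$$

(a) Under uniform demand, $\Phi(y,y)=3y^2/2$ for $y\le1/2$, so the equilibrium is $y_0=\sqrt{2\kappa/3}<1/2$. Choose $z$ with $y_0<z<\min(2y_0,1/2)$. Let $g$ be the symmetric triangular density on $[z,1-z]$, and put $f=1-\eta+\eta g$ on $[0,1]$.

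For small $\eta>0$ we have $|f-1|\le\varepsilon$ and $y^*<z<2y^*<1$. The integrand in (21) is then nonnegative, and it is positive on an interval. Lemma D.1 gives a collusive CCE.

For small $\eta$ we also have $\max f<2\min f$ on $[0,1]$. If $y_j>0$, then $u_j<2v_i$. If $y_j=0<y_i$, then $u_j=0<u_i$. So for every $y\ne0$, both diagonal entries exceed $(u_1+u_2)/2$, and the symmetric part of the Jacobian is positive definite. Integrating along segments gives strict monotonicity.

(b) Uniqueness follows from Theorem 4.2(b). At $y=(1/2,0)$ we have $u_2=v_2=0<u_1$. The symmetric part of the Jacobian is indefinite there, and hence at nearby interior points. So the game is not monotone. ∎

*Proof of Theorem 4.3.* (a) Choose $z$ with $\kappa<z<\min(2\kappa,1/2)$. Let $f=1$ on $[0,z]$ and $f=(1-z)/\eta$ on $(z,z+\eta]$. This density is unimodal.

As $\eta\downarrow0$, we have $\Phi(z,z)\to z>\kappa$. So for small $\eta$, we have $\kappa\le y^*<z$ and $z+\eta<2y^*$. The integral in (21) equals $1-2y^*>0$, and Lemma D.1 applies.

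(b) This is contained in Theorem 6.1(a).

(c) Fix $0<\delta<\min(1/2,\varepsilon/4)$. First let demand equal $0$, $1$ and $2-2\delta$ with probabilities $r$, $(1-r)/2$ and $(1-r)/2$. Put $e=r(1-r)/2$. By the intermediate value theorem, we can choose $r\in(0,1)$ with $\kappa=r^2+(1+\delta)e$.

On $[0,1]^2$, a vendor has leftover stock only if its own demand is zero. With $S=y_1+y_2$, this gives
$$J(y_1,y_2)=e\big[(1+\delta)y_1-(S-1)^+-(S-2+2\delta)^+\big].$$
Since $H(1)=r^2+2e>\kappa$, profit is strictly decreasing in own inventory beyond $1$. For the same reason, $\Pi$ has the unique maximizer $S=1$, with $\Pi(1)=(1+\delta)e$.

Every pure Nash equilibrium thus lies in $[0,1]^2$. It also satisfies $S\ge2-2\delta$, since otherwise a vendor with $y_i<1$ would gain by ordering more. Its total profit is at most
$$e\,[2-(1-\delta)S]\le4\delta e<\varepsilon\,\Pi(1).$$

The fair lottery between $(1,0)$ and $(0,1)$ pays each vendor $(1+\delta)e/2$. A fixed order $z\in[0,1]$ earns only
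$$\frac e2\big[(1+2\delta)z-(z-1+2\delta)^+\big]\le\frac e2,$$
and larger orders earn less.

Now take densities with support $[0,2]$ that converge weakly to this distribution. Realized profit is bounded and Lipschitz in $(x,y)$, so expected profits converge uniformly on $[0,2]^2$. Hence $S^m\to1$, and the Nash equilibria accumulate only at Nash equilibria of the limit game. Both strict inequalities therefore hold for all densities far enough along the sequence. ∎

*Proof of Theorem 4.4.* The nonincreasing case follows from Theorem 5.1. Otherwise, let $\hat x$ maximize $f$. Then $f$ is bounded, and it is positive, nondecreasing and nonconstant on $(x_0,\hat x)$. Choose $z\in(x_0,\hat x)$ such that $f$ is not constant on any neighborhood of $z$.

Suppose that
$$\frac{x_0+z}{2}<y^*<\min\Big(z,\ \frac{x_0+\hat x}{2}\Big).$$
Then $y^*<z<2y^*-x_0<\hat x$. The integrand in (21) is nonnegative, and it is positive for $x_0<x<2y^*-z$. Lemma D.1 applies. By (5), these values of $y^*$ correspond to a nonempty open interval of $\kappa$. ∎

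*Proof of Corollary 4.5.* The game is collusion-proof by Theorem 5.1. If $\kappa\ge3/8$, then $y^*\ge1/2$, so $f$ vanishes beyond $2y^*$. Theorem 4.2(b) gives uniqueness.

If $\kappa<3/8$, then $y^*<1/2$. On $\{y_1+y_2\le1\}$ we have $L=y_1^2y_2/2+y_1^3/6$, which is affine in $y_2$. For small $\delta>0$, the deviation profit $V$ from Lemma D.1 therefore satisfies $V(y^*)=J^*$ and $V'(y^*)=0$. By concavity, $\max V=J^*$. So the fair lottery between $(y^*+\delta,\,y^*-\delta)$ and its mirror image is a second CCE. ∎
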